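\documentclass{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\e}{\varepsilon}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\Be}{\mathrm{Beta}}
\newcommand{\Ga}{\mathrm{Gam}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Bayesian Generalization Error and Number of Topics in\\ Hierarchical Dirichlet Process Topic Models:\\ Long Documents and Generic Truths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Latent Dirichlet allocation (LDA) requires a number of topics to be chosen. The hierarchical Dirichlet process (HDP) topic model is the standard way to avoid that choice, but it has infinitely many parameters and lies outside singular learning theory.

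In this paper, we determine its asymptotic behavior when the vocabulary size $M$ and the number of documents $N$ are fixed and the number of words $n$ tends to infinity. The data come from LDA with $H_0<\min\{M,N\}$ topics. The results hold for Lebesgue-almost every true parameter, with a Dirichlet base measure and fixed concentration parameters below the top level.

The expected generalization error is $\lambda/n+o(1/n)$ with $\lambda=\{H_0(M+N-H_0)-N\}/2$, the value for LDA with the correct number of topics. For the usual two-level HDP with top-level concentration $\gamma$, the free energy contains the extra term $\gamma\log\log n$, and the posterior number of spurious topics converges to the Poisson distribution with mean $\gamma\log 2$. The true number of topics thus has limiting posterior probability $2^{-\gamma}$. This probability tends to one if the hierarchy has three or more levels, or if $\gamma$ has a gamma hyperprior.
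\end{abstract}

\section{Introduction}
\subsection{Latent Dirichlet Allocation}
Latent Dirichlet allocation (LDA) \cite{BNJ} models $N$ documents over a vocabulary of $M$ words. It writes the $M\times N$ matrix of word probabilities as a product of two stochastic matrices, whose inner dimension $H$ is the number of topics. The true number $H_0$ is unknown, so it is important to know what a wrong choice costs.

Hayashi and Watanabe \cite{HW} studied this question with $M$ and $N$ fixed and the number of words $n$ tending to infinity. They reduced it to stochastic matrix factorization (SMF) and bounded the learning coefficient, that is, the coefficient of $1/n$ in the Bayesian generalization error. Hayashi \cite{Hay} then computed it for priors that are positive and bounded. For a full-rank truth with $H_0<\min\{M,N\}$, it equals
\begin{equation}\label{lambda}
\lambda=\frac{H_0(M+N-H_0)-N}{2}
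\end{equation}
when $H=H_0$, and it is strictly larger for every $H>H_0$. Recent bounds for non-negative matrix factorization are in \cite{HME}. In all of these works $H$ is finite and chosen in advance.

\subsection{Hierarchical Dirichlet Process}
The hierarchical Dirichlet process (HDP) of Teh, Jordan, Beal and Blei \cite{TJBB} provides infinitely many topics and lets the data decide how many are used. Two questions arise. Does it predict as well as LDA with the correct number of topics? Does it find that number?

Earlier work gives partial guidance. Under the HDP prior, the number of topics used by $n$ words in finitely many documents grows like $\log\log n$ \cite{TJ,CLOP}. Posterior contraction rates for HDP models are given in \cite{Ng,CDLP}. For ordinary Dirichlet process mixtures, Miller and Harrison \cite{MH} proved that the posterior number of clusters is inconsistent; see \cite{ABAK} for other priors. Ascolani et al.\ \cite{ALRZ} showed, for certain kernels, that a hyperprior on the concentration restores consistency. For finite mixtures, Rousseau and Mengersen \cite{RM} showed that small Dirichlet parameters empty the surplus components. We know of no earlier result that gives the generalization error, the free energy, or the limiting posterior number of topics of the HDP topic model.

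\subsection{Bayesian Learning Theory}
For a finite-dimensional analytic model with a realizable truth, singular learning theory \cite{Wat} expands the free energy as
\[
F_n=nS_n+\lambda\log n-(m-1)\log\log n+O_p(1).
\]
Here $S_n$ is the empirical entropy, $\lambda$ is a real log canonical threshold, and $m$ is a positive integer. Such expansions underlie model selection criteria \cite{DP}. They are proved by resolution of singularities, one model at a time. As \cite{HW} stresses, varying $H$ produces a whole family of different singularities. The HDP involves all members of this family at once, and we shall see that its free energy does not have the above form.

\subsection{Main Contribution and Structure of Paper}
Let $M$ and $N$ be fixed, let $H_0<\min\{M,N\}$, and fix the concentration parameters below the top level. For almost every true parameter, we prove the following.
\begin{enumerate}
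\item The HDP topic model has the learning coefficient (\ref{lambda}), although it is not told $H_0$.
\item With $d\geq2$ levels and a fixed top-level concentration $\gamma$, the next term of the free energy is $\gamma$ times the $d$-fold iterated logarithm of $n$.
\item With two levels and fixed $\gamma$, the posterior number of spurious topics is asymptotically Poisson with mean $\gamma\log2$. With three or more levels, or with a gamma hyperprior on $\gamma$, the posterior number of topics is consistent.
\end{enumerate}

Section \ref{sec-main} defines the model and states the Main Theorem. Section \ref{sec-prep} prepares a decomposition of the prior and four lemmas. Section \ref{sec-proof} proves the Main Theorem, and Section \ref{sec-disc} discusses it. The lemmas are proved in the Appendix.

\section{Framework and Main Result}\label{sec-main}
\subsection{Framework of Bayesian Learning}
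Let $\mathrm{S}(M,N)$ be the set of non-negative $M\times N$ matrices whose columns sum to one. The true parameter is $(A_0,B_0)\in\mathrm{S}(M,H_0)\times\mathrm{S}(H_0,N)$, and $P_0=(P^0_{ij})=A_0B_0$. The sample consists of $n$ independent pairs $(x_l,z_l)$. The document $z_l$ equals $j$ with probability $q_j>0$. Given $z_l=j$, the word $x_l$ equals $i$ with probability $P^0_{ij}$.

Let $\Pi$ be a prior for a matrix $P\in\mathrm{S}(M,N)$, and let $\Pi_n$ be the posterior. Square brackets denote integration, and $\mathbb{E}$ is expectation over the sample. The predictive distribution is $\bar P=\Pi_n[P]$. The free energy, the empirical entropy and the generalization error are
\[
F_n=-\log\Pi\Bigl[\prod_{l=1}^nP_{x_lz_l}\Bigr],\qquad
S_n=-\frac1n\sum_{l=1}^n\log P^0_{x_lz_l},\qquad
G_n=\sum_{i,j}q_jP^0_{ij}\log\frac{P^0_{ij}}{\bar P_{ij}}.
\]

\subsection{Relationship between LDA and the HDP Topic Model}
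We write $\DP(\alpha,\mu)$ for the Dirichlet process with concentration $\alpha$ and base probability $\mu$.

\begin{defi}[HDP topic model with $d$ levels]\label{def-hdp}
Let $d\geq2$. Take a finite rooted tree whose leaves are the documents $j=1,\dots,N$, all at distance $d-1$ from the root $o$. Denote the parent of $v$ by $v^-$. Fix $\alpha_v>0$ for each $v\neq o$, fix $\beta\in(0,\infty)^M$, and fix a probability measure $\varpi$ on $(0,\infty)$. Generate
\[
\gamma\sim\varpi,\qquad \mu_o\sim\DP(\gamma,\Dir(\beta)),\qquad \mu_v\sim\DP(\alpha_v,\mu_{v^-}),
\]
where the measures on each level are independent given the previous level.
\end{defi}

The usual HDP has $d=2$, and a point mass $\varpi$ means that $\gamma$ is fixed. We can write $\mu_v=\sum_{k\geq1}b_{kv}\delta_{a_k}$. The topics $a_k=(a_{ik})_i$ are independent $\Dir(\beta)$ vectors, independent of all weights $b_{kv}$. The prior $\Pi$ is the law of these objects, and
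\[
P_{ij}=\sum_{k\geq1}a_{ik}b_{kj}.
\]
Thus the model is LDA with inner dimension $H=\infty$.

Each word has a latent topic $y_l$. Given $z_l=j$, the pair $(x_l,y_l)$ equals $(i,k)$ with probability $a_{ik}b_{kj}$. The size of topic $k$ and the number of topics in use are
\[
m_k=\#\{l\leq n: y_l=k\},\qquad H_n=\#\{k:m_k\geq1\}.
\]

\subsection{Main Theorem}
Let $\log^{(s)}$ be the $s$-fold iterated logarithm. Put
\[
\gamma_0=\inf\operatorname{supp}\varpi,\qquad
\gamma_*=\begin{cases}\gamma_0&(d=2),\\0&(d\geq3),\end{cases}\qquad
\psi(t)=\int\gamma^{H_0-1}t^{-\gamma}\,\varpi(d\gamma).
\]

\begin{thm}[Main Theorem]\label{main}
Fix $M$, $N$, an integer $1\leq H_0<\min\{M,N\}$, and a prior as in Definition \ref{def-hdp} with $\int\gamma^{H_0}\varpi(d\gamma)<\infty$. Let $\lambda$ be given by (\ref{lambda}). For Lebesgue-almost every $(A_0,B_0)$ and all positive $(q_j)$, the following hold as $n\to\infty$.
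\begin{enumerate}
\item[(i)] $\mathbb{E}[G_n]=\lambda/n+o(1/n)$.
\item[(ii)] There are a constant $c_*$ and random variables $\chi_n$, converging in law to the chi-square distribution with $2\lambda$ degrees of freedom, such that
\[
F_n=nS_n+\lambda\log n-\log\psi\bigl(\log^{(d-1)}n\bigr)+c_*-\frac{\chi_n}{2}+o_p(1).
\]
\item[(iii)] The posterior law of $H_n-H_0$ converges, in total variation and in probability, to the Poisson distribution with mean $\gamma_*\log2$. In particular,
\[
\Pi_n(H_n=H_0)\to2^{-\gamma_*},
\]
so the number of topics is consistent if and only if $d\geq3$ or $\gamma_0=0$.
\end{enumerate}
\end{thm}

We can also describe the spurious topics.

\begin{thm}[Sizes of topics]\label{sizes}
Under the assumptions of Theorem \ref{main}, there is $c>0$ such that the posterior probability of the following event tends to one in probability: $H_0$ topics have at least $cn$ words each, and all other topics together have fewer than $\sqrt n$ words.

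Moreover, consider the points $\log m_k/\log n\in[0,1]$ of the other non-empty topics. Their posterior law converges weakly, in probability, to that of a Poisson process with intensity
\[
\gamma_*\,\frac{du}{1-u},\qquad 0<u<\frac12 .
\]
\end{thm}

Evaluating $\psi$ gives the two cases used in practice.

\begin{cor}\label{cor}
Under the assumptions of Theorem \ref{main}:
\begin{enumerate}
\item[(a)] If $\gamma$ is fixed, then $F_n=nS_n+\lambda\log n+\gamma\log^{(d)}n+O_p(1)$. The posterior probability of $H_n=H_0$ tends to $2^{-\gamma}$ for $d=2$ and to $1$ for $d\geq3$.
\item[(b)] If $\varpi$ is a gamma distribution with shape $s$, then $F_n=nS_n+\lambda\log n+(s+H_0-1)\log^{(d+1)}n+O_p(1)$. The posterior probability of $H_n=H_0$ tends to $1$ for every $d\geq2$.
\end{enumerate}
\end{cor}

\section{Preparations}\label{sec-prep}
From now on, $r=H_0$ and $D=2\lambda$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\|\cdot\|$ is the Frobenius norm. A node is called internal if it is not a leaf; the root is internal.

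Let $\cV$ be the manifold of real $M\times N$ matrices of rank $r$ with column sums one. It has dimension $D$, and $dX$ denotes its volume element. At a full-rank pair $(A,B)$ with column sums one, the product map $(A,B)\mapsto AB$ is a submersion into $\cV$. Indeed, its domain has dimension $D+r(r-1)$. The kernel of its differential consists of the pairs $(-AY,YB)$, where $Y$ is $r\times r$ with column sums zero, and so has dimension $r(r-1)$. Hence a null subset of $\cV$ corresponds to a null set of true parameters.

Select an ordered tuple $(k_1,\dots,k_r)$ of distinct topics, and put
\[
W_v=1-\sum_{l=1}^rb_{k_lv},\qquad p_v=\Bigl(\frac{b_{k_lv}}{1-W_v}\Bigr)_{l=1}^r,\qquad A=(a_{k_1},\dots,a_{k_r}),\qquad B=(p_1,\dots,p_N).
\]
The \emph{remainder} $\omega$ consists of $\gamma$ and the unselected topics with their weights at all nodes. Its size is $\rho(\omega)=\max_jW_j$, the maximum being over documents. If $R$ is the contribution of the unselected topics to $P$, then
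\begin{equation}\label{Psi}
P=\Psi_\omega(AB),\qquad \Psi_\omega(X)=X\operatorname{diag}(1-W_j)+R,\qquad \|\Psi_\omega(AB)-AB\|\leq C\rho .
\end{equation}
Let $\cE(\tau)$ be the event that some selection has $\rho\leq\tau$.

We define a $\sigma$-finite measure $\Lambda_\gamma$ on remainders. The root mass $W_o$ has density $w^{\gamma-1}(1-w)^{-1}$ on $(0,1)$. Independently, the normalized remainder at the root is $\mu'_o\sim\DP(\gamma,\Dir(\beta))$. Down the tree we draw, independently given the previous level,
\begin{equation}\label{chain}
W_v\sim\Be\bigl(\alpha_vW_{v^-},\,\alpha_v(1-W_{v^-})\bigr),\qquad \mu'_v\sim\DP(\alpha_vW_{v^-},\mu'_{v^-}).
\end{equation}
Put $\Lambda=\int\gamma^r\Lambda_\gamma\,\varpi(d\gamma)$.

Given $\omega$, we define a $\sigma$-finite measure $\nu_\omega$ on pairs $(A,B)$. The columns of $A$ are independent $\Dir(\beta)$ vectors. The vector $p_o$ has density $1/\prod_lp_{lo}$ on the simplex (for $r=1$ it is the constant $1$). Down the tree, $p_v\sim\Dir(\alpha_v(1-W_{v^-})p_{v^-})$.

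\begin{prop}\label{decomp}
For every measurable $f\geq0$,
\[
\Pi\Bigl[\sum_{k_1,\dots,k_r\ \mathrm{distinct}}f(A,B,\omega)\Bigr]=\int\Lambda(d\omega)\int f(A,B,\omega)\,\nu_\omega(dA,dB).
\]
\end{prop}
\begin{proof}
Given $\gamma$, the root weights are the normalized points of a Poisson process with intensity $\gamma e^{-x}dx/x$. Their sum has a gamma law with shape $\gamma$ and is independent of the normalized points \cite{Kin}. Apply the Mecke formula and integrate out the total mass. The selected root weights $w_1,\dots,w_r$ then have intensity
\[
\gamma^r\Bigl(1-\sum_lw_l\Bigr)^{\gamma-1}\prod_l\frac{dw_l}{w_l},
\]
and the normalized rest is an independent copy of $\mu_o$. This is Watterson's formula \cite{Wt}. Substituting $w=(1-W_o)p_o$ gives the stated measures at the root.

At any other node, the neutrality of the Dirichlet process makes $W_v$, $p_v$ and $\mu'_v$ independent given the parent, with the stated laws.
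\end{proof}

For small $\e>0$, put
\[
Q_\gamma(\e)=\Lambda_\gamma(\rho\leq\e),\qquad Q(\e)=\Lambda(\rho\leq\e),\qquad \Lambda^\e=\Lambda(\,\cdot\mid\rho\leq\e).
\]
Let $\bar\alpha$ be the sum of $\alpha_v$ over the children of the root. The following four lemmas are proved in the Appendix. The first gives the prior cost of a small remainder.

\begin{lem}\label{lemQ}
Put $t=\log^{(d-1)}(1/\e)$. As $\e\to0$,
\[
Q_\gamma(\e)\sim\Gamma(\gamma)(\bar\alpha t)^{-\gamma},\qquad Q(\e)\sim\Gamma(1+\gamma_0)\,\bar\alpha^{-\gamma_0}\psi(t),
\]
the first relation being uniform for bounded $\gamma>0$. The function $\psi$ is regularly varying at infinity with index $-\gamma_0$. Consequently, $Q$ is slowly varying at $0$, and
\[
Q(\e^s)/Q(\e)\to s^{-\gamma_*}\qquad(s>0).
\]
Under $\Lambda^\e$, we have $\gamma\to\gamma_0$, $\rho/\e\to0$, and $W_v\to0$ for all $v$, in probability.
\end{lem}

The second lemma says that the selected topics behave like a regular model.

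\begin{lem}\label{lemh}
For almost every $(A_0,B_0)$, there is a neighborhood of $P_0$ in $\cV$ on which the image of $\nu_\omega$ under $(A,B)\mapsto AB$ has a density $h_\omega(X)$, bounded uniformly in $\omega$ and $X$. Moreover, $h_\omega(X)$ tends to a constant $h_0>0$ as $X\to P_0$ and $W_v\to0$ for all internal $v$.
\end{lem}

The third lemma disposes of all configurations with more than $r$ substantial topics.

\begin{lem}\label{lemtube}
For almost every $(A_0,B_0)$ and every rational $\delta\in(0,1)$, there is $c>0$ such that
\[
\Pi\bigl(\|P-P_0\|\leq\e,\ \cE(\e^{1-\delta})\text{ fails}\bigr)=O(\e^{D+c}).
\]
\end{lem}

The last lemma describes a small remainder in the two-level model.

\begin{lem}\label{lemP}
Let $d=2$, $\gamma_0>0$ and $\e=n^{-1/2}$. For each unselected topic, put $t_k=-\log(\max_jb_{kj})/\log n$. Under $\Lambda^\e$, the points $t_k$ converge in law, on bounded intervals, to a Poisson process with intensity $\gamma_0\,dt/t$ on $(1/2,\infty)$. For each fixed $t>1/2$,
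\[
\sum_{k:\,t_k>t}\max_jb_{kj}=O_p(n^{-t}).
\]
\end{lem}

\section{Proof of the Main Theorem}\label{sec-proof}
Fix a true parameter with positive entries and full rank for which Lemmas \ref{lemh} and \ref{lemtube} hold. Almost every parameter has these properties.

Let $c_0>0$ be small. Suppose that $\|P-P_0\|\leq c_0$ and that some selection has $\rho\leq c_0$. The selected topics then contribute a matrix whose $r$-th singular value is at least half that of $P_0$. Removing any one of them leaves a matrix of rank less than $r$. Hence
\begin{equation}\label{big}
\max_jb_{kj}\geq c_1\quad\text{for every selected topic }k,
\end{equation}
where $c_1>0$ depends only on $P_0$. Taking $c_0<c_1$, we see that the selection is unique up to order, so that $\omega$ is well defined.

Let $\tau\leq c_0$, and let $f(P,\omega)\geq0$ vanish for $\|P-P_0\|>c_0$. Proposition \ref{decomp} and Lemma \ref{lemh} give
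\begin{equation}\label{local}
\Pi[f(P,\omega);\cE(\tau)]=\frac1{r!}\int_{\rho\leq\tau}\Lambda(d\omega)\int_\cV f(\Psi_\omega(X),\omega)\,h_\omega(X)\,dX .
\end{equation}

We first determine the prior at scale $\e$. Let $T$ be the tangent space of $\cV$ at $P_0$, and put
\[
U=\frac{P-P_0}{\e},\qquad \Pi^\e=\frac{\Pi}{\e^DQ(\e)}.
\]

\begin{prop}\label{scale}
For small $\e$ and all $s\geq1$, we have $\Pi^\e(\|U\|\leq s)\leq Cs^{D+1}$. If $f$ is continuous with compact support and $0\leq\varphi_\e(\omega)\leq1$ are arbitrary measurable functions, then
\begin{gather}
\Pi^\e[\,|f(U)|;\ \cE(\e)\text{ fails}]\to0,\label{s1}\\
\Pi^\e[f(U)\varphi_\e(\omega);\ \cE(\e)]=\frac{h_0}{r!}\,\Lambda^\e[\varphi_\e]\int_Tf(U)\,dU+o(1).\label{s2}
\end{gather}
\end{prop}
\begin{proof}
For $\rho\leq1/2$, the set $\{X:\|\Psi_\omega(X)-P_0\|\leq\e\}$ lies in a ball of radius $2\e$. Its intersection with a fixed small neighborhood of $P_0$ in $\cV$ therefore has volume at most $C\e^D$. By (\ref{local}), for $\tau'<\tau\leq c_0$,
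\begin{equation}\label{shell}
\Pi\bigl(\|P-P_0\|\leq\e,\ \cE(\tau)\setminus\cE(\tau')\bigr)\leq C\e^D\{Q(\tau)-Q(\tau')\}.
\end{equation}
Take $\tau=\e^{1/2}$ and $\tau'=0$. With Lemmas \ref{lemQ} and \ref{lemtube}, this gives $\Pi(\|P-P_0\|\leq\e)\leq C\e^DQ(\e)$ for $\e\leq\e_0$.

Since $Q$ is slowly varying, Potter's bound \cite[Theorem 1.5.6]{BGT} gives $Q(s\e)\leq CsQ(\e)$ whenever $s\geq1$ and $s\e\leq\e_0$, after decreasing $\e_0$. This proves the growth bound for $s\e\leq\e_0$. For $s\e>\e_0$ it follows from $\Pi\leq1$ and $Q(\e)\geq c\e$.

Let $f$ be supported in $\|U\|\leq s$. Apply Lemma \ref{lemtube} and (\ref{shell}) with radius $s\e$, $\tau=(s\e)^{1-\delta}$ and $\tau'=\e$. The upper limit in (\ref{s1}) is at most $C\{(1-\delta)^{-\gamma_*}-1\}$, where $C$ does not depend on $\delta$. Letting $\delta\to0$ proves (\ref{s1}).

By (\ref{local}), the left side of (\ref{s2}) equals
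\[
\frac1{r!}\int\Lambda^\e(d\omega)\,\varphi_\e(\omega)\;\e^{-D}\int_\cV f\Bigl(\frac{\Psi_\omega(X)-P_0}{\e}\Bigr)h_\omega(X)\,dX .
\]
The rescaled inner integral is uniformly bounded. By (\ref{Psi}) and Lemma \ref{lemh}, it tends to $h_0\int_Tf$ when $\rho/\e\to0$ and all $W_v\to0$. These limits hold in $\Lambda^\e$-probability by Lemma \ref{lemQ}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{sizes}]
Put $\e=n^{-1/2}$.

\emph{Step 1: the likelihood.} Let $n_{ij}$ count the occurrences of word $i$ in document $j$, and let $n_j=\sum_in_{ij}$. On matrices with column sums zero, define
\[
\langle U,U'\rangle=\sum_{i,j}\frac{q_jU_{ij}U'_{ij}}{P^0_{ij}},\qquad |U|^2=\langle U,U\rangle,\qquad
(\zeta_n)_{ij}=\frac{n_{ij}-n_jP^0_{ij}}{q_j\sqrt n}.
\]
By the central limit theorem, $\zeta_n$ converges in law to a standard normal vector for this inner product. Let $\hat\zeta_n$ be its orthogonal projection onto $T$. Then $\chi_n=|\hat\zeta_n|^2$ is asymptotically chi-square with $D$ degrees of freedom.

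With $s_{ij}=\e U_{ij}/P^0_{ij}$, the likelihood ratio $L_n(U)=\prod_{i,j}(P_{ij}/P^0_{ij})^{n_{ij}}$ satisfies
\[
\log L_n(U)=\langle\zeta_n,U\rangle+\sum_{i,j}n_{ij}\{\log(1+s_{ij})-s_{ij}\}.
\]
The numbers $s_{ij}$ lie in a fixed bounded subset of $[-1,\infty)$. Hence, on the event $\mathcal G_n=\{n_{ij}\geq nq_jP^0_{ij}/2\text{ for all }i,j\}$ and for large $n$,
\begin{equation}\label{Lbound}
\log L_n(U)\leq\langle\zeta_n,U\rangle-c|U|^2\quad\text{for all }P,\qquad
\log L_n(U)\geq-|\zeta_n|-C\quad\text{for }|U|\leq1 .
\end{equation}

\emph{Step 2: the posterior.} Since $\zeta_n$ is tight, it suffices to prove the statements in probability along deterministic sequences of samples for which $\zeta_n$ converges, say to $\zeta$, and $n_{ij}/n\to q_jP^0_{ij}$. Along such a sequence,
\[
L_n(U)\to\exp\{\langle\zeta,U\rangle-|U|^2/2\}
\]
uniformly on bounded sets. By (\ref{Lbound}) and the growth bound, the tails are uniformly negligible. Thus (\ref{s1}) and (\ref{s2}) apply with $f$ replaced by $L_n$ or by $UL_n$. Evaluating the Gaussian integrals over $T$, we obtain, with a constant $c_2>0$,
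\begin{equation}\label{laplace}
\Pi^\e[L_n]=c_2e^{\chi_n/2}+o(1),\qquad \sqrt n(\bar P-P_0)=\hat\zeta_n+o(1).
\end{equation}
Moreover, the event $\cE(\e)\cap\{\|P-P_0\|\leq c_0\}$ has posterior probability tending to one. Since $\varphi_\e$ in (\ref{s2}) is arbitrary,
\begin{equation}\label{TV}
\text{the posterior law of $\omega$ and $\Lambda^\e$ differ by $o(1)$ in total variation.}
\end{equation}

\emph{Step 3: the free energy.} We have
\[
F_n=nS_n+\lambda\log n-\log Q(n^{-1/2})-\log\Pi^\e[L_n].
\]
By Lemma \ref{lemQ}, $Q(n^{-1/2})$ is asymptotic to a positive constant times $\psi(\log^{(d-1)}n)$. Together with (\ref{laplace}), this proves (ii).

\emph{Step 4: the generalization error.} By (\ref{laplace}) and Taylor expansion, $nG_n=\chi_n/2+o_p(1)$. It remains to pass to expectations.

Proposition \ref{scale} gives $\Pi^\e(|U|\leq1)\geq c$. On $\mathcal G_n$, the second bound in (\ref{Lbound}) then gives $\Pi^\e[L_n]\geq ce^{-|\zeta_n|}$. For a large constant $C_1$, the first bound and the growth bound give
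\[
\Pi^\e\bigl[\,|U|L_n;\ |U|>C_1(1+|\zeta_n|)\bigr]\leq Ce^{-|\zeta_n|}.
\]
Hence $\sqrt n\,|\bar P-P_0|\leq C(1+|\zeta_n|)$ on $\mathcal G_n$. It follows that $nG_n\leq C(1+|\zeta_n|^2)$ on $\mathcal G_n\cap\{|\zeta_n|\leq n^{1/4}\}$. This bound is uniformly integrable, because $\mathbb{E}|\zeta_n|^4$ is bounded.

The complementary event has probability at most $Ce^{-c\sqrt n}$, by Hoeffding's inequality. For $c_3=\min_{i,j}P^0_{ij}/2$, every sample satisfies
\[
\bar P_{ij}\geq c_3^{n+1}\,\Pi\bigl(\min_{i,j}P_{ij}\geq c_3\bigr),
\]
and the last probability is positive by Proposition \ref{scale}. So $G_n\leq Cn$ always, and the complementary event is negligible. Therefore $n\mathbb{E}[G_n]\to D/2$, which is (i).

\emph{Step 5: the topics in use.} Return to a sequence of samples as in Step 2. Given the parameters and the sample, the labels $y_l$ are independent. Thus $m_k$ is a sum of independent Bernoulli variables, with mean $\sum_{i,j}n_{ij}a_{ik}b_{kj}/P_{ij}$. For $\|P-P_0\|\leq c_0$, all ratios $n_{ij}/P_{ij}$ are of order $n$, and $\sum_ia_{ik}=1$. Hence this mean lies between
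\begin{equation}\label{mean}
cn\sum_jb_{kj}\quad\text{and}\quad Cn\sum_jb_{kj}.
\end{equation}
By (\ref{big}) and Chebyshev's inequality, each selected topic has at least $cn$ words with probability tending to one. The mean number of words in unselected topics is at most $Cn\rho$. This is $o_p(\sqrt n)$ by (\ref{TV}) and Lemma \ref{lemQ}, which proves the first assertion of Theorem \ref{sizes}.

Suppose $\gamma_*=0$. Then $\Lambda^\e(\rho\leq n^{-2})=Q(\e^4)/Q(\e)\to1$, so no unselected topic is used, with probability tending to one.

Suppose $\gamma_*>0$, and fix a small $\delta>0$. We use (\ref{TV}), (\ref{mean}) and Lemma \ref{lemP}.
\begin{itemize}
\item The number of unselected topics with $t_k<1-\delta$ is tight. By Chebyshev's inequality, each of them satisfies $\log m_k/\log n=1-t_k+o_p(1)$.
\item The topics with $t_k>1+\delta$ have total weight $O_p(n^{-1-\delta})$, so they receive no word with probability tending to one.
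\item The limiting probability that some $t_k$ lies in $[1-\delta,1+\delta]$ is $O(\delta)$.
\end{itemize}
Let $\delta\to0$ and substitute $u=1-t$. This gives the Poisson process of Theorem \ref{sizes}. Its total intensity is $\gamma_*\int_0^{1/2}du/(1-u)=\gamma_*\log2$. Weak convergence of integer-valued laws implies convergence in total variation, so (iii) follows.
\end{proof}

\section{Discussion}\label{sec-disc}
\subsection{Comparison with a Fixed Number of Topics}
By \cite{Hay}, LDA with a positive bounded prior and $0<H-H_0<|M-N|$ has learning coefficient
\[
\lambda+\frac{(H-H_0)(\min\{M,N\}-H_0)}{2}.
\]
For the truths covered by Theorem \ref{main}, the HDP avoids this excess entirely. Its price for not knowing $H_0$ appears only in the next term of the free energy. For $d=2$ and fixed $\gamma$, that term is $\gamma\log\log n$. Its coefficient can be any positive real number, whereas in a finite-dimensional analytic model the coefficient is a non-positive integer.

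\subsection{Robustness and Limitations}
Proposition \ref{scale} concerns only the prior. It therefore also applies to the Gaussian SMF of \cite{HW}, in which $n$ matrices equal to $P_0$ plus standard normal noise are observed. The log likelihood ratio is then exactly quadratic, and Steps 2 and 3 give the expansion (ii) for that model as well.

The theorem says nothing about the exceptional null set. That set contains the truths for which $B_0$ has zero entries or $P_0$ has rank less than $H_0$. We also do not treat growing $M$ or $N$, or hyperpriors on the $\alpha_v$. Finally, we prove no rates of convergence, and the iterated logarithms suggest that the limits in (iii) are approached slowly.

\subsection{Application to Selecting the Number of Topics}
The constant $\log2$ comes from two thresholds. The likelihood detects a topic when its weight exceeds about $n^{-1/2}$, but the topic receives words as soon as its weight exceeds about $n^{-1}$. With two levels and fixed $\gamma$, the number of topics between these thresholds has mean
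\[
\gamma\log\log n-\gamma\log\log\sqrt n=\gamma\log2 .
\]
One more level adds a logarithm to both terms, and the difference then tends to zero.

Under the assumptions of Theorem \ref{main}, there are thus three ways to obtain a consistent number of topics. One can add a level to the hierarchy; a single extra node between the root and the documents suffices. One can place a gamma hyperprior on $\gamma$, in line with \cite{ALRZ}. Or one can keep the usual model and count only the topics with at least $\sqrt n$ words, by Theorem \ref{sizes}.

\subsection{Novelty of Proof}
The proof resolves no singularity. Every factorization with more than $H_0$ substantial topics is handled by the single estimate of Lemma \ref{lemtube}. That estimate finds a matching in the topic--document graph and uses it to keep one minor of $P$ away from zero. It holds conditionally on all internal nodes, so it is independent of the depth and of $\gamma$. What remains is a regular model together with the scalar chain (\ref{chain}). The change of measure to a gamma process in Lemma \ref{lemP} is a known device \cite{TVY}.

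\section{Conclusion}
We analyzed the HDP topic model for fixed $M$ and $N$, for $H_0<\min\{M,N\}$, and for almost every true parameter. It attains the learning coefficient of correctly specified LDA. With two levels and fixed $\gamma$, it retains a Poisson number of spurious topics, with mean $\gamma\log2$. A third level or a gamma hyperprior removes them asymptotically. Sparse truths and growing numbers of documents remain open.

\appendix
\section{Proof of Lemmas}

\begin{proof}[Proof of Lemma \ref{lemQ}]
Let $Y\sim\Be(\alpha w,\alpha(1-w))$. This law is stochastically increasing in $w$, and $Y$ has mean $w$. Uniformly in $0<w<1$ and $0<y\leq1/2$,
\[
\PP(Y\leq y)=\frac{\Gamma(\alpha)}{\Gamma(1+\alpha w)\Gamma(\alpha(1-w))}\,y^{\alpha w}\{1+O(y)\}.
\]
In particular,
\begin{equation}\label{beta}
\PP(Y\leq y)\leq C(1-w)y^{\alpha w},\qquad \PP(Y\leq y)\sim y^{\alpha w}\quad(w,y\to0).
\end{equation}

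Let $v$ be an internal node at distance $s$ from the leaves. Put $t_s=\log^{(s)}(1/\e)$, and let $\bar\alpha_v$ be the sum of the concentrations of the children of $v$. Let $f_v(w)$ be the probability that $W_j\leq\e$ for all leaves below $v$, given $W_v=w$. We claim that $f_v$ is non-increasing, and that
\begin{equation}\label{fv}
f_v(w)\leq C(1-w)e^{-cwt_s},\qquad f_v(x/t_s)\to e^{-\bar\alpha_vx}\quad(x>0).
\end{equation}
For $s=1$, this follows from (\ref{beta}).

Assume the claim for $v\neq o$. The factor that $v$ contributes to $f_{v^-}(w)$ is the mean $g(w)$ of $f_v(Y)$, with $\alpha=\alpha_v$. It is non-increasing. Splitting at $Y=t_s^{-1/2}$ gives
\[
g(w)\leq C(1-w)\bigl\{t_s^{-\alpha w/2}+e^{-c\sqrt{t_s}}\bigr\}\leq C(1-w)e^{-\alpha wt_{s+1}/2}.
\]
For $w=x/t_{s+1}$ and any fixed $y>0$, (\ref{beta}) gives $\PP(Y\leq y/t_s)\to e^{-\alpha x}$. By monotonicity,
\[
f_v(y/t_s)\,\PP(Y\leq y/t_s)\leq g(w)\leq\PP(Y\leq y'/t_s)+f_v(y'/t_s).
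\]
Let $\e\to0$, and then $y\to0$ and $y'\to\infty$. We get $g(x/t_{s+1})\to e^{-\alpha x}$. Multiplying over the children proves (\ref{fv}) for $v^-$.

At the root, with $t=t_{d-1}$,
\[
t^\gamma Q_\gamma(\e)=\int_0^t\frac{f_o(x/t)}{1-x/t}\,x^{\gamma-1}dx .
\]
The fraction is at most $Ce^{-cx}$ and tends to $e^{-\bar\alpha x}$. By monotonicity of $f_o\leq1$, the convergence is uniform on $(0,1]$. So the integral equals $\Gamma(\gamma)\bar\alpha^{-\gamma}+o(1)/\gamma$, uniformly for bounded $\gamma$. This is the first assertion, since $\gamma\Gamma(\gamma)\geq c$.

The probability measure proportional to $\gamma^{r-1}t^{-\gamma}\varpi(d\gamma)$ concentrates at $\gamma_0$ as $t\to\infty$. Hence $\psi(st)/\psi(t)\to s^{-\gamma_0}$ for $s\geq1$, so $\psi$ is regularly varying. Since $Q_\gamma$ decreases in $\gamma$, the range $\gamma>\gamma_0+1$ contributes $O(t^{-\gamma_0-1})=o(\psi(t))$ to $Q$. On the remaining range we use the first assertion. This gives the asymptotic form of $Q$, and shows that $\gamma\to\gamma_0$ under $\Lambda^\e$.

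The statements on ratios of $Q$ follow from regular variation. They give $\rho/\e\to0$, and so $W_j\to0$ at the leaves. Finally, let $v$ be internal and $\eta>0$. The mean of $1-W_v$ given $W_o$ is $1-W_o$. Hence (\ref{fv}) and $t_s\geq t$ give
\[
\Lambda(W_v>\eta,\ \rho\leq\e)\leq Ce^{-c\eta t}\int\gamma^r\int_0^1w^{\gamma-1}dw\,\varpi(d\gamma)=o(Q(\e)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemh}]
The set $\mathrm{S}(M,r)\times\mathrm{S}(r,N)$ is a polytope. On the part of each relatively open face where $AB$ has rank $r$, the product map is a smooth map into $\cV$. By Sard's theorem, almost every $P_0\in\cV$ is a regular value of all these maps. Fix such a $P_0$ that has a positive factorization.

At a point of the fiber $\{AB=P_0\}$, let $I$ index the vanishing entries of $(A,B)$, and denote these entries by $x_I$. By regularity, $(AB,x_I)$ can be completed to local coordinates $(X,x_I,y)$. Locally the polytope is $\{x_I\geq0\}$, and all entries outside $I$ are bounded below. The fiber is compact, so finitely many such charts cover the preimage of a neighborhood of $P_0$. Take a subordinate partition of unity.

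Give the columns of $A$ the law $\Dir(\beta)$, and give column $j$ of $B$ the law $\Dir(\theta_j)$, all independently. In the charts, integrate over $(x_I,y)$. This shows that $AB$ has a density $h(X;\theta)$ near $P_0$. By dominated convergence, $h$ is jointly continuous in $X$ and in positive $\theta$. Also $h(P_0;\theta)>0$, because the fiber contains an interior point.

We need the case $\theta_j=\alpha'_jp_{j^-}$, where $\alpha'_j=\alpha_j(1-W_{j^-})\leq\alpha_j$. The normalizing constant of $\Dir(\theta_j)$ is then at most $C(\alpha_j')^{-1}\prod_l\theta_{lj}$. An entry $(l,j)\in I$ contributes at most $\int_0^1\theta_{lj}x^{\theta_{lj}-1}dx=1$. An entry outside $I$ contributes at most $C\theta_{lj}$. The entries of $A$ contribute a constant.

Every column of $B$ has an entry outside $I$, which cancels the factor $(\alpha'_j)^{-1}$. Every row of $B$ also has an entry outside $I$, since $B$ has rank $r$. Therefore
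\begin{equation}\label{hb}
h(X;\theta)\leq C\prod_{l=1}^r\sum_{j=1}^Np_{l\,j^-}.
\end{equation}

If $Y\sim\Dir(\alpha p)$ and $S$ is a set of distinct indices, the mean of $\prod_{l\in S}Y_l$ is at most $\prod_{l\in S}p_l$. Apply this level by level. The conditional mean of the right side of (\ref{hb}) given $p_o$ is then at most $C\prod_lp_{lo}$, for every $\omega$. This cancels the density of $p_o$. Hence $h_\omega(X)=\int h(X;\theta)\,d\nu_\omega$ is uniformly bounded.

For fixed $p_o$, the law of $\theta$ depends weakly continuously on the internal masses $W_v$, up to $W_v=0$. The function $h$ is bounded and continuous. Dominated convergence in $p_o$ now gives the limit $h_0>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemtube}]
Let $\cV_*\subset\cV$ be the open set of matrices in which every $r$ columns are linearly independent. It contains $P_0$ for almost every true parameter. Let $\cU\subset\cV_*$ be compact. We first show that, for small $\e$ and all $\e\leq\tau\leq1$,
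\begin{equation}\label{tube}
\Pi\bigl(\operatorname{dist}(P,\cU)\leq\e,\ \cE(\tau)\text{ fails}\bigr)\leq C(\e/\tau)^c .
\end{equation}
We may assume that $\e/\tau$ is small. We condition on the weights at all internal nodes, so that the documents have independent Dirichlet weights. The small numbers $\eta$ and $\sigma$ will be chosen in Step 3.

\emph{Step 1: a matching.} Join topic $k$ to document $j$ when $b_{kj}\geq\eta$. This graph has finitely many edges. By size-biasing and stochastic ordering of beta laws, the mean of $b_{kj}1\{b_{kj}<\eta\}$ is at most
\[
b_{kj^-}\,\PP\bigl(\Be(1,\alpha_j)<\eta\bigr)\leq C\eta\,b_{kj^-}.
\]
So the weights below $\eta$ have total mean at most $C\eta$. Outside an event of probability $C\eta$, deleting them changes $P$ by less than a small constant depending on $\cU$.

Suppose this is so, and that the event in (\ref{tube}) occurs. After the deletion, every $r$ columns are still independent. By Hall's theorem, every $r$ documents can therefore be matched to distinct topics. We claim that there are distinct topics $k_1,\dots,k_r$ and distinct documents $j_0,\dots,j_r$ with
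\begin{equation}\label{match}
b_{k_lj_l}\geq\eta\quad(1\leq l\leq r),\qquad W_{j_0}=1-\sum_lb_{k_lj_0}\geq\eta\tau .
\end{equation}

First suppose that exactly $r$ topics have an edge. Since $\cE(\tau)$ fails, some document $j_0$ puts weight more than $\tau$ outside these topics. As $N\geq r+1$, we can match $r$ other documents to them, and (\ref{match}) holds.

Now suppose that more than $r$ topics have an edge. A vertex cover of size at most $r$ must then contain $y\geq1$ documents, and so at most $r-y$ topics. But $r-y+1$ documents outside the cover can be matched, so no such cover exists. By K\H{o}nig's theorem there is a matching of size $r+1$, which gives (\ref{match}).

\emph{Step 2: a minor is rarely small.} Fix distinct $k_1,\dots,k_r$ and distinct $j_0,\dots,j_r$. Consider two $(r+1)\times(r+1)$ matrices with columns $j_0,\dots,j_r$, each having a top row of ones. The other rows of the first matrix are rows $1,\dots,r$ of $P$; call its determinant $\Delta$. The other rows of the second are $(b_{k_lj})_j$ for $l=1,\dots,r$; call its determinant $\Delta'$. Put
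\[
\mathcal B=\Bigl\{|\Delta|\leq\sigma^{2r+1}W_{j_0}\prod_lb_{k_lj_l}\Bigr\}.
\]
Let $\Pi'$ be the conditional prior tilted by $\prod_lb_{k_lj_l}$. The tilt adds one to a single Dirichlet parameter in each of the documents $j_1,\dots,j_r$. We show that
\begin{equation}\label{anti}
\Pi'(\mathcal B)\leq C\sigma^\kappa
\end{equation}
for some $\kappa\in(0,1]$. The constants do not depend on the indices or on the internal weights.

Subtracting the other rows replaces the top row of the second matrix by $(W_j)_j$. Its columns are then independent Dirichlet vectors. Write them as normalized gamma variables $g_{ll'}$, where $0\leq l,l'\leq r$. These are independent, with shapes at most $1+\max_j\alpha_j$, and
\[
\frac{\Delta'}{W_{j_0}\prod_lb_{k_lj_l}}=\frac{\det(g_{ll'})}{\prod_lg_{ll}} .
\]
For bounded shapes, $\log g_{ll}$ has a uniformly bounded density. So $\PP(|1+a/g_{ll}|\leq\sigma)\leq C\sigma$ for every real $a$.

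Divide each leading principal minor of $(g_{ll'})$ by the product of its diagonal entries. Passing from one such ratio to the next multiplies it by $1+a/g_{ll}$, where $a$ is independent of $g_{ll}$. Hence the displayed ratio exceeds $\sigma^{r+1}$ in absolute value, except with probability $C\sigma$.

Now fix all weights and all unselected topics. The determinant $\Delta$ depends on the selected topics through the $r^2$ variables $a_{ik_l}$ with $i,l\leq r$. It is affine in each of $a_{1k_1},\dots,a_{rk_r}$, and the coefficient of their product is $\Delta'$. By induction on the number of these variables, if $\Delta'\neq0$, the set $\{|\Delta|\leq\sigma^r|\Delta'|\}$ has Lebesgue measure at most $2r\sigma$ in $[0,1]^{r^2}$.

Since $M\geq r+1$, the $r^2$ variables have a joint density, and this density lies in $L^p$ for some $p>1$. H\"older's inequality bounds the probability of the set by $C\sigma^{1-1/p}$. This proves (\ref{anti}).

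\emph{Step 3: summation over topics.} The determinant $\Delta$ vanishes on $\cV$, because there the row of ones is the sum of all rows. So $|\Delta|\leq C_2\e$ on the event in (\ref{tube}). Choose $\eta$ and $\sigma$ by
\[
\sigma=\eta^{(r+1)/\kappa},\qquad \eta^{r+1}\sigma^{2r+1}=C_2\e/\tau .
\]
Then (\ref{match}) forces $\mathcal B$. For fixed documents $j_0,\dots,j_r$, inequality (\ref{anti}) gives
\[
\sum_{k_1,\dots,k_r}\Pi\bigl(\mathcal B,\ b_{k_lj_l}\geq\eta\text{ for all }l\bigr)
\leq\eta^{-r}\sum_{k_1,\dots,k_r}\Bigl(\prod_lb_{k_l\,j_l^-}\Bigr)C\sigma^\kappa\leq C\eta .
\]
There are finitely many choices of documents, and $\eta$ is a constant times a positive power of $\e/\tau$. This proves (\ref{tube}).

\emph{Step 4: almost every truth.} Put $\e_m=2^{-m}$ and
\[
\phi_m(X)=\Pi\bigl(\|P-X\|\leq\e_m,\ \cE((\e_m/2)^{1-\delta})\text{ fails}\bigr).
\]
A ball of radius $\e_m$ meets $\cU$ in volume at most $C\e_m^D$. By Fubini's theorem and (\ref{tube}),
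\[
\int_\cU\phi_m(X)\,dX\leq C\e_m^{D+c\delta}.
\]
Thus $\sum_m\e_m^{-D-c\delta/2}\phi_m(X)<\infty$ for almost every $X\in\cU$. For $\e_m/2<\e\leq\e_m$, the probability in the lemma is at most $\phi_m(P_0)$. We finish by taking countably many $\delta$, and countably many compact sets that cover $\cV_*$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemP}]
Since $\gamma\to\gamma_0$ under $\Lambda^\e$, it suffices to treat $\Lambda_\gamma(\,\cdot\mid\rho\leq\e)$ along deterministic sequences $\gamma\to\gamma_0$. The estimates below are uniform along such sequences. Write $\Ga(\theta)$ for the gamma law with shape $\theta$ and rate one.

Under a law $\PP^*$, let $(w_k,g_{k1},\dots,g_{kN})_{k\geq1}$ be a Poisson process with intensity
\[
\gamma e^{-w}\frac{dw}{w}\prod_{j=1}^N\Ga(\alpha_jw)(dg_j).
\]
Put $W=\sum_kw_k$. On $\{W<1\}$, draw $g_{0j}\sim\Ga(\alpha_j(1-W))$ independently, and set
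\[
b_{ko}=w_k,\qquad b_{kj}=\frac{g_{kj}}{g_{0j}+\sum_{k'\geq1}g_{k'j}}.
\]
The sum $W$ is $\Ga(\gamma)$ and independent of the normalized weights. Hence the remainder weights under $\Lambda_\gamma$ are distributed as these weights under the measure
\begin{equation}\label{tilt}
\Gamma(\gamma)\,e^W(1-W)^{-1}1\{W<1\}\;\PP^* .
\end{equation}

For $0<x<1$, the probability $\PP(\Ga(\theta)\leq x)$ lies between $(1-\theta x)x^\theta/\Gamma(1+\theta)$ and $x^\theta/\Gamma(1+\theta)$. Therefore
\[
\prod_j\PP(\Ga(\alpha_jw)\leq x)=x^{\bar\alpha w}\{1+O(w)\},
\]
and this product is at most $Cx^{\bar\alpha w}$. By Frullani's integral, the mean number of points with $\max_jg_{kj}>x$ is
\begin{equation}\label{mx}
\mathfrak m(x)=\gamma\log\bigl(1+\bar\alpha\log(1/x)\bigr)+O\bigl(1/\log(1/x)\bigr).
\end{equation}

Let $V$ be the event that no point has $\max_jg_{kj}>\e$. By (\ref{mx}) and Lemma \ref{lemQ},
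\[
\Gamma(\gamma)\PP^*(V)=\Gamma(\gamma)e^{-\mathfrak m(\e)}\sim Q_\gamma(\e).
\]
Given $V$, the points form a Poisson process with the restricted intensity. This process has three properties.
\begin{enumerate}
\item[(a)] The mean of $W$ is at most $C\int_0^\infty\e^{\bar\alpha w}dw$, which tends to zero. In particular, each $\log g_{0j}$ is tight.
\item[(b)] For $x\leq\e$, the sum of $\sum_jg_{kj}$ over the points with $\max_jg_{kj}\leq x$ has mean at most $Cx$. Indeed, the mean of $g1\{g\leq x\}$ under $\Ga(\theta)$ is at most $\theta x$.
\item[(c)] For fixed $\eta\in(0,1)$, the probability that some point has $\max_jg_{kj}>\eta\e$ tends to zero, by (\ref{mx}).
\end{enumerate}
Together they give $W\to0$ and $\rho/\e\to0$ in $\PP^*(\,\cdot\mid V)$-probability. So there are events $V'\subset V\cap\{\rho\leq\e\}$, on which $W=o(1)$ uniformly, with $\PP^*(V'\mid V)\to1$.

On $V'$, the density in (\ref{tilt}) is $\Gamma(\gamma)\{1+o(1)\}$. Thus $V'$ carries all but a vanishing fraction of the mass $Q_\gamma(\e)$. Consequently, the laws of the weights under $\Lambda_\gamma(\,\cdot\mid\rho\leq\e)$ and under $\PP^*(\,\cdot\mid V)$ differ by $o(1)$ in total variation.

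Under $\PP^*(\,\cdot\mid V)$, the points $-\log(\max_jg_{kj})/\log n$ form a Poisson process on $[1/2,\infty)$. By (\ref{mx}), the mean number of them between $s$ and $t$ is
\[
\mathfrak m(n^{-t})-\mathfrak m(n^{-s})\to\gamma_0\log(t/s)\qquad(1/2\leq s<t).
\]
The ratio $g_{kj}/b_{kj}$ does not depend on $k$, and its logarithm is tight. So these points differ from the $t_k$ by $o_p(1)$, uniformly in $k$, which proves the first assertion. The second follows from the same tightness and from (b), with $x$ a large constant times $n^{-t}$.
\end{proof}

\end{document}
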